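# A Short Proof of the Guarantees for Covariance-Free Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-free expectation maximization (CoFEM) speeds up sparse Bayesian learning by trading a matrix inversion for random probes and conjugate gradient steps. Lin, Song, Bilgic and Ba support the method with two main theorems, one on the noise of the probes and one on the error of the solver. Each of their proofs computes a limiting block matrix and then estimates it. We derive both theorems, at full strength, from one inequality between the posterior precision and its diagonal preconditioner. The inequality follows from completing a square, and neither limiting matrix has to be computed. For compressed sensing matrices, the same argument gives bounds at finite iterations, with an optimal constant for the probes.

## I. Introduction

Sparse coding asks for a vector $z\in\mathbb R^D$ with few non-zero entries that explains measurements

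$$y=\Phi z+\varepsilon, \tag{1}$$

given the dictionary $\Phi\in\mathbb R^{N\times D}$ but not the noise $\varepsilon$. *Sparse Bayesian learning* (SBL) [1] answers with a posterior distribution over $z$. Its standard inference algorithm inverts a $D\times D$ matrix at every iteration, which is impractical for large $D$.

The CoFEM algorithm of Lin, Song, Bilgic and Ba [2] replaces this inversion with $K$ random probes and $U$ steps of preconditioned conjugate gradient (CG). Theorems 1 and 2 of [2] explain why small $K$ and $U$ can suffice. As the iterations proceed, both sources of error are controlled by the dictionary columns that SBL retains.

The difficulty in proving this is that the bounds involve only the retained columns, while the algorithm works with all $D$ columns and with matrices whose entries diverge. We show that one elementary inequality overcomes this difficulty for both theorems.

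### A. Contributions

*Method:* A quadratic form that is non-negative on the retained coordinates becomes non-negative everywhere when the prior precision of a late iteration is added to it (Lemma 1). This places the posterior precision between two multiples of the preconditioner (Proposition 1).

*Proofs:* The theorem on $U$ follows from that two-sided inequality, and the theorem on $K$ follows from its inverse. We assume no result of [2]. Beyond basic linear algebra, we cite only the minimization property that characterizes CG.

*Refinements:* Under the restricted isometry property, we give an explicit condition under which the bounds hold at a given iteration, and we find the best constant in the bound for $K$ (Corollary 1). The two main proofs do not depend on this addition.

## II. Sparse Bayesian Learning and CoFEM

### A. Generative Model

SBL takes $z\sim\mathcal N(0,P^{-1})$ and $y\mid z\sim\mathcal N(\Phi z,\beta^{-1}I)$. Here $\beta>0$ is fixed and $P:=\operatorname{diag}\{\alpha\}$ holds the prior precisions, which are learned. With $G:=\Phi^\top\Phi$, the posterior precision and covariance are

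$$A:=\beta G+P,\qquad \Sigma:=A^{-1}. \tag{2}$$

Expectation maximization updates $\alpha_j$ to $1/(\mu_j^2+\Sigma_{jj})$, where $\mu:=\beta\Sigma\Phi^\top y$.

### B. Covariance-Free Inference

CoFEM draws probes $p_1,\dots,p_K\in\{-1,1\}^D$ with independent uniform entries. In place of $\Sigma_{jj}$ it uses the estimator of Bekas, Kokiopoulou and Saad [3],

$$s_j:=\frac1K\sum_{k=1}^K p_{k,j}\,(\Sigma p_k)_j. \tag{3}$$

We write $\nu_j$ for the standard deviation of $s_j$ over the probes, with $\alpha$ held fixed.

To apply $\Sigma$ to a vector $b\ne0$, CoFEM fixes $\theta\in\mathbb R^D$ with positive entries and sets

$$M:=\beta\operatorname{diag}\{\theta\}+P,\qquad A':=M^{-1/2}AM^{-1/2},\qquad b':=M^{-1/2}b. \tag{4}$$

It runs CG on $A'x=b'$, starting from zero. If $x_U$ is the iterate after $U$ steps, the relative residual error is

$$\epsilon:=\frac{\|b'-A'x_U\|_{A'^{-1}}}{\|b'\|_{A'^{-1}}},\qquad\text{where }\|v\|_B:=\sqrt{v^\top Bv}.$$

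### C. Previous Analyses

The closest work is [2], whose Appendices A and B contain the only earlier proofs of the two theorems that we know. The conference paper [4] presents the algorithm and defers its theory. We keep two ideas from [2]: comparing $\Sigma$ with the inverse of a diagonal preconditioner, and using similarity to relate symmetric and one-sided diagonal scalings.

A second line of work concerns the two numerical tools for general matrices. The variance of (3) is well known, and Baston and Nakatsukasa [5] also give tail bounds. The analysis of CG by Chebyshev polynomials is classical [6], [7]. We include short proofs of what we need as Lemmas 2 and 3, and claim no novelty for them.

Finally, Nishimura and Suchard [8] analyze CG for sparse Bayesian regression with the prior precision as preconditioner. Their scaling appears in the first step of Appendix A. Our Lemma 1 is an explicit coordinate version of the penalty lemma of Finsler [9] and Debreu [10]. What we add is the observation that it reduces both CoFEM theorems to a single inequality.

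## III. Theoretical Analysis of CoFEM

Let $\alpha^{(t)}$ be the vector of prior precisions at iteration $t$. We work under the hypothesis of [2].

**Definition 1** (SBL convergence). The iterates satisfy *$(\mathcal S,\mathcal U,\hat\alpha)$-convergence* if $\mathcal S$ and $\mathcal U$ partition $\{1,\dots,D\}$, with $\alpha_j^{(t)}\to\hat\alpha_j\in(0,\infty)$ for each *active* index $j\in\mathcal S$ and $\alpha_j^{(t)}\to\infty$ for each *inactive* index $j\in\mathcal U$.

All precisions are then positive from some iteration on, and we consider only such iterations.

**Notation.** The quantities $\alpha,P,A,\Sigma,M,A',\nu_j,\epsilon$ depend on $t$, although we usually omit the superscript. The submatrix $\Phi_{\mathcal S}$ consists of the active columns, so $G_{\mathcal S,\mathcal S}=\Phi_{\mathcal S}^\top\Phi_{\mathcal S}$. As in the proof in [2], $\sigma_{\min}^2(\Phi_{\mathcal S})$ means the least eigenvalue of $G_{\mathcal S,\mathcal S}$. Unmarked norms are Euclidean or spectral. For a positive diagonal matrix $\Theta$ of size $|\mathcal S|$, let

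$$\xi(\Theta):=\|\Theta^{-1}\Phi_{\mathcal S}^\top\Phi_{\mathcal S}-I\|, \tag{5}$$

with $\xi=0$ if $\mathcal S$ is empty. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

### A. A Theory for the Preconditioner

Our first lemma carries inequalities from the active coordinates to the whole space.

**Lemma 1.** *Let $H\in\mathbb R^{D\times D}$ be symmetric, with $H_{\mathcal S,\mathcal S}\succeq0$ and $\|H\|\le h$. Then $H+P\succeq0$ whenever, for some $a>0$,*

$$\alpha_j\ge a\quad(j\in\mathcal S),\qquad \alpha_j\ge h+h^2/a\quad(j\in\mathcal U). \tag{6}$$

*In particular, for fixed $H$ and under $(\mathcal S,\mathcal U,\hat\alpha)$-convergence, $H+P\succeq0$ for all large $t$.*

*Proof.* For $x\in\mathbb R^D$, put $u:=\|x_{\mathcal S}\|$ and $v:=\|x_{\mathcal U}\|$. Then

$$x^\top(H+P)x\ \ge\ -2huv-hv^2+au^2+\Big(h+\frac{h^2}{a}\Big)v^2=\frac{(au-hv)^2}{a}\ \ge\ 0.$$

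For the last claim, take any $a>0$ smaller than all the active limits $\hat\alpha_j$. ∎

**Proposition 1.** *Assume $(\mathcal S,\mathcal U,\hat\alpha)$-convergence. Let $\Theta:=\operatorname{diag}\{\theta_{\mathcal S}\}$ and $\delta>\xi(\Theta)$. Then, for all large $t$,*

$$(1-\delta)M\preceq A\preceq(1+\delta)M. \tag{7}$$

*Proof.* The symmetric matrix $\Theta^{-1/2}G_{\mathcal S,\mathcal S}\Theta^{-1/2}-I$ is similar to the matrix in (5), so its eigenvalues lie in $[-\delta,\delta]$. Equivalently, $\delta\Theta\pm(G_{\mathcal S,\mathcal S}-\Theta)\succeq0$. Lemma 1 therefore applies to

$$H_\pm:=\beta\operatorname{diag}\{\theta\}\pm\frac\beta\delta\big(G-\operatorname{diag}\{\theta\}\big). \tag{8}$$

It gives $0\preceq H_\pm+P=M\pm(A-M)/\delta$, which is (7). ∎

Inversion reverses the order of positive definite matrices, so (7) implies

$$(1-\delta)\Sigma\preceq M^{-1}\preceq(1+\delta)\Sigma, \tag{9}$$

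where the left inequality is trivial if $\delta\ge1$. Eq. (7) says that $M$ is a good preconditioner, which controls $U$. Eq. (9) says that $\Sigma$ is nearly diagonal, which controls $K$.

### B. A Theory for the Probe Count $K$

The noise in (3) is at most the distance from $\Sigma$ to the diagonal matrices, divided by $\sqrt K$.

**Lemma 2.** *For every index $j$ and every diagonal matrix $\Lambda$,*

$$K\nu_j^2=\sum_{i\ne j}\Sigma_{ji}^2\le\|\Sigma-\Lambda\|^2. \tag{10}$$

*Proof.* We have $s_j-\Sigma_{jj}=K^{-1}\sum_k\sum_{i\ne j}\Sigma_{ji}\,p_{k,j}p_{k,i}$. The products $p_{k,j}p_{k,i}$ in this sum are uncorrelated, with mean zero and variance one, which gives the equality. The sum of squares in (10) is at most the squared norm of row $j$ of $\Sigma-\Lambda$. ∎

**Theorem 1** ([2, Theorem 1]). *Under $(\mathcal S,\mathcal U,\hat\alpha)$-convergence, each $\nu_j^{(t)}$ has a limit. The limit is zero for $j\in\mathcal U$. For $j\in\mathcal S$,*

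$$\lim_{t\to\infty}\nu_j^{(t)}\le\frac1{\sqrt K}\cdot\frac{\inf_\Theta\|\Theta^{-1}\Phi_{\mathcal S}^\top\Phi_{\mathcal S}-I\|}{\beta\,\sigma_{\min}^2(\Phi_{\mathcal S})}, \tag{11}$$

*where $\Theta$ ranges over the positive diagonal matrices.*

If the active columns are linearly dependent, the numerator is at least one and the bound is read as $+\infty$. Otherwise the bound is finite, and no smallness of $\xi(\Theta)$ is assumed. Appendix A contains the proof.

### C. A Theory for the Step Count $U$

We use the following characterization of CG in exact arithmetic [6], [7]. For positive definite $A'$, the iterate $x_U$ minimizes $\|b'-A'x\|_{A'^{-1}}$ over all $x$ in the span of $b',A'b',\dots,A'^{\,U-1}b'$. Taking $x=0$ shows that $\epsilon\le1$.

**Lemma 3.** *If (7) holds with $0<\delta<1$, then for every $b\neq0$,*

$$\epsilon\le2\exp\big(-U\sqrt{1-\delta^2}\big). \tag{12}$$

*Proof.* The residuals available to CG are the vectors $q(A')b'$, where $q$ is a polynomial of degree at most $U$ with $q(0)=1$. By (7), the eigenvalues of $A'$ lie in $[1-\delta,1+\delta]$. Expanding $b'$ in eigenvectors gives $\epsilon\le\max_{|\lambda-1|\le\delta}|q(\lambda)|$ for each such $q$.

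Let $T_U$ be the Chebyshev polynomial, which satisfies $T_U(\cos w)=\cos Uw$ and $T_U(\cosh w)=\cosh Uw$. Choose $q(\lambda)=T_U\big((1-\lambda)/\delta\big)/T_U(1/\delta)$ and write $1/\delta=\cosh w$ with $w>0$. Then $\epsilon\le1/\cosh Uw\le2e^{-Uw}$, and $w\ge\tanh w=\sqrt{1-\delta^2}$. ∎

**Theorem 2** ([2, Theorem 2]). *Assume $(\mathcal S,\mathcal U,\hat\alpha)$-convergence, and let $\xi:=\xi(\operatorname{diag}\{\theta_{\mathcal S}\})\le1$. For any sequence of non-zero right-hand sides $b^{(t)}$,*

$$\limsup_{t\to\infty}\epsilon^{(t)}\le2\exp\left(-U\sqrt{\frac{1-\xi}{1+\xi}}\right). \tag{13}$$

The condition $\xi\le1$ is implicit in [2], since the square root is otherwise not real. The statement in [2] is written with a limit, but $b^{(t)}$ is arbitrary and $\epsilon^{(t)}$ need not converge. Eq. (13) bounds the limit whenever it exists. Appendix B contains the proof.

### D. A Theory for Compressed Sensing Matrices at Finite Iterations

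**Definition 2** (Restricted isometry property). The dictionary $\Phi$ satisfies *$(d,\delta)$-RIP* if $(1-\delta)I\preceq G_{\mathcal C,\mathcal C}\preceq(1+\delta)I$ for every set $\mathcal C$ of $d$ indices.

Because condition (6) is explicit, we can state bounds for such dictionaries without assuming that the iterates converge.

**Corollary 1.** *Let $\mathcal S,\mathcal U$ partition the indices, and let $\Phi$ satisfy $(|\mathcal S|,\delta)$-RIP with $0<\delta<1$. Set $\theta_j=1$ for all $j$ and $h:=\beta(\|\Phi\|^2+2)/\delta$. At every iteration where (6) holds for some $a>0$,*

$$\max_j\nu_j\le\frac1{\sqrt K}\cdot\frac{\delta}{\beta(1-\delta^2)},\qquad \epsilon\le2\exp\big(-U\sqrt{1-\delta^2}\big). \tag{14}$$

*Under these hypotheses, no smaller function of $K,\beta,\delta$ bounds $\max_j\nu_j$.*

*Proof.* The matrices (8) have norm at most $h$, and RIP makes their active blocks positive semidefinite. Lemma 1 gives (7), hence also (9), and Lemma 3 bounds $\epsilon$.

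Put $c:=\delta/(\beta(1-\delta))$. By (9) and $A\succeq(1-\delta)M\succeq\beta(1-\delta)I$,

$$0\preceq(1+\delta)\Sigma-M^{-1}\preceq2\delta\Sigma\preceq2cI.$$

Thus $\|(1+\delta)\Sigma-M^{-1}-cI\|\le c$. Lemma 2 with $\Lambda=(M^{-1}+cI)/(1+\delta)$ gives $\sqrt K\nu_j\le c/(1+\delta)$, as claimed.

For optimality, take $D=2$, $\mathcal S=\{1,2\}$, $G=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}$ and $\alpha=(a,a)$. Then

$$\sqrt K\,\nu_1=|\Sigma_{12}|=\frac{\beta\delta}{(\beta+a)^2-\beta^2\delta^2}\ \longrightarrow\ \frac{\delta}{\beta(1-\delta^2)}\qquad\text{as }a\downarrow0.\qquad ∎$$

Compared with the limiting RIP bounds in [2], Eq. (14) improves both the standard deviation and the exponent by a factor of $1+\delta$. The gain in the exponent comes only from a less lossy form of the classical Chebyshev estimate. The threshold (6) may be conservative, and we make no claim about how many iterations are needed to reach it.

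## IV. Comparison of the Proofs

Both approaches use the variance formula, the Chebyshev estimate and one similarity of matrices. Table I lists the remaining steps.

**Table I.** Steps specific to SBL in the two approaches.

| Task | Proofs in [2] | This paper |
|---|---|---|
| Reduce the bound for $K$ to $\mathcal S$ | Block inversion and the limit of an inverse Schur complement | Lemma 1 |
| Reduce the bound for $U$ to $\mathcal S$ | A second limiting matrix and continuity of its condition number | Lemma 1 |
| Locate the spectrum of $A'$ | Norm estimates for non-symmetric products | Eq. (7) |
| Show that $\Sigma$ is nearly diagonal | A resolvent identity, a change of variables and a separate chain of norm estimates | Eq. (7), inverted |
| Existence of the limits and vanishing on $\mathcal U$ | The block inversion above | Continuity in $P^{-1/2}$ |

The saving comes from working with quadratic forms. The same matrix $P$ is added to $\beta G$ and to $\beta\operatorname{diag}\{\theta\}$, and this can only bring the ratio of their quadratic forms closer to one. The diverging entries of $P$ therefore help, and there is no need to eliminate them before estimating.

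## V. Conclusion

We proved both guarantees for CoFEM from the inequality $(1-\delta)M\preceq A\preceq(1+\delta)M$, which we obtained by completing a square. The inequality bounds the error of the solver, and its inverse bounds the noise of the probes. For compressed sensing matrices, it also gives guarantees at finite iterations and the best constant for the probes.

## Appendix A: Proof of Theorem 1

With $C:=P^{-1/2}$, we have $\Sigma=C(I+\beta CGC)^{-1}C$. This expression is continuous over all diagonal $C$, singular ones included, because $I+\beta CGC\succeq I$. The matrices $C^{(t)}$ converge, and $C_{jj}^{(t)}\to0$ for $j\in\mathcal U$. Hence $\Sigma^{(t)}$ converges and its inactive rows tend to zero. By (10), every $\nu_j^{(t)}$ converges, with limit zero for $j\in\mathcal U$.

To prove (11), we may assume $\sigma^2:=\sigma_{\min}^2(\Phi_{\mathcal S})>0$. Fix a positive diagonal $\Theta$, extend its diagonal to a positive vector $\theta\in\mathbb R^D$, and fix $\delta>\xi(\Theta)$. For all large $t$, Lemma 1 with $H=\beta(G-\sigma^2I)$ gives $A\succeq\beta\sigma^2I$. Together with (9), this yields

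$$\pm(\Sigma-M^{-1})\preceq\delta\Sigma\preceq\frac{\delta}{\beta\sigma^2}I.$$

Since $M^{-1}$ is diagonal, Lemma 2 gives $\sqrt K\,\nu_j\le\delta/(\beta\sigma^2)$. Let $t\to\infty$, then let $\delta\downarrow\xi(\Theta)$, and take the infimum over $\Theta$. ∎

## Appendix B: Proof of Theorem 2

If $\xi=1$, the claim follows from $\epsilon\le1$. Otherwise, fix $\delta\in(\xi,1)$. By Proposition 1 and Lemma 3, $\epsilon^{(t)}\le2\exp(-U\sqrt{1-\delta^2})$ for all large $t$. Take the upper limit in $t$, let $\delta\downarrow\xi$, and use $1-\xi^2\ge(1-\xi)/(1+\xi)$. ∎

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] A. Lin, A. H. Song, B. Bilgic, and D. Ba, "Covariance-free sparse Bayesian learning," arXiv:2105.10439, 2021.

[3] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, vol. 57, pp. 1214–1229, 2007.

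[4] A. Lin, A. H. Song, B. Bilgic, and D. Ba, "High-dimensional sparse Bayesian learning without covariance matrices," arXiv:2202.12808, 2022.

[5] R. A. Baston and Y. Nakatsukasa, "Stochastic diagonal estimation: probabilistic bounds and an improved algorithm," arXiv:2201.10684, 2022.

[6] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 409–436, 1952.

[7] J. R. Shewchuk, "An introduction to the conjugate gradient method without the agonizing pain," Carnegie Mellon University, Tech. Rep., 1994.

[8] A. Nishimura and M. A. Suchard, "Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in 'large $n$ & large $p$' Bayesian sparse regression," arXiv:1810.12437, 2018.

[9] P. Finsler, "Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen," *Comment. Math. Helv.*, vol. 9, pp. 188–192, 1936/37.

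[10] G. Debreu, "Definite and semidefinite quadratic forms," *Econometrica*, vol. 20, pp. 295–300, 1952.
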